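# The Exact Limit of Scalable Consensus from Summed Relative Measurements under Nonuniform Sampling and Changing Undirected Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical linear agents measure the weighted sum of their output differences with their neighbors at common, nonuniformly spaced instants. The graph is undirected, connected and unknown. It may change at every sample, with its nonzero Laplacian eigenvalues in $[a,b]$. We give a lower bound for every deterministic protocol based on these measurements, including nonlinear, adaptive and centralized ones. On any finite horizon, the worst-case disagreement of a large network is at least the solution of a modified Riccati recursion, up to an arbitrarily small loss. For controllable agents whose inputs may vary between samples, this gives a necessary and sufficient condition for exponential consensus with constants independent of the network size. A distributed linear protocol works whenever the condition holds. For state measurements and sampling intervals in $(0,\bar h]$, the condition is $\alpha\bar h<\log\frac{b+a}{b-a}$, where $\alpha$ is the spectral abscissa of the agent. For scalar outputs, the lower bound holds for all time in a single large network, with an arbitrarily small loss in the rate. This last statement fails for two outputs.

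## 1 Introduction

Sampled multiagent systems must often work without knowing when the next measurement will arrive or which agents will contribute to it. Sevim and Goren-Sumer [1] showed that double integrators tolerate any amount of both uncertainties. For every bound $\bar h$ on the sampling intervals and every interval $[a,b]$ of Laplacian eigenvalues, one static gain gives consensus on changing undirected graphs of every size. For general agents they give a sufficient contraction condition. When that condition fails, it is natural to ask whether the controller is too simple or whether no controller can succeed.

The known exact limits concern restricted classes of protocols. You and Xie [2] considered static gains for single-input discrete-time agents on a fixed graph. They showed that the product of the moduli of the unstable eigenvalues must be below $(b+a)/(b-a)$. This limit depends on the controller class, since a dynamic filter relaxes it [3]. Recent work on unstable agents over switching graphs gives sufficient conditions [4]. Lower bounds for decentralized optimization on time-varying graphs [5, 6] concern the order of the complexity of gossip-based methods. Exact limits for all nonlinear controllers are known when the loop contains a finite-rate channel [7], a Gaussian channel [8] or an unstructured dynamic uncertainty [9]. Here the measurements are exact real numbers, and the only uncertainty is a memoryless symmetric Laplacian with nonnegative weights. Nonnegativity is hard to treat in worst-case analysis, and it is dropped in [10] for this reason.

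We find the limit over all deterministic protocols that use the measurement of [1], or its output version. Such a protocol may have unlimited memory, collect the measurements of all agents, and know the future sampling times. It does not observe the graph, the individual edge differences or the absolute states. The results are as follows.

- On a finite horizon and in large networks, no protocol keeps the worst-case disagreement appreciably below a modified Riccati recursion (Theorem 2).
- For controllable agents with unrestricted inputs, exponential consensus with size-independent constants is possible exactly when a distributed linear protocol achieves it. Each scalar output sample compensates a logarithmic volume growth of $\log\frac{b+a}{b-a}$ (Theorem 3 and Corollary 1).
- For scalar outputs, no uniformity in the network size is needed. Strictly beyond the limit, every protocol has an unbounded disagreement trajectory in every sufficiently large network (Theorem 4).

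The Riccati recursion is a noise-free form of the one in [11], and related equations are used in [2]. The upper bound uses the contraction argument of [1] in moving coordinates. The main contribution is the lower bound. It follows the resisting oracle method [12]: we answer the protocol first, and only afterwards construct initial states and graphs that produce exactly those answers.

Section 2 collects the tools. Section 3 defines the problem and gives the linear protocol. Section 4 proves the lower bounds and the exact conditions. Section 5 contains examples, and Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm, $\bar\sigma$ for the largest singular value and $\preceq$ for the semidefinite order. For $z\in\mathbb R^N$, let $\|z\|_\infty=\max_i|z_i|$ and $\|z\|_1=\frac1N\sum_i|z_i|$; note the normalization. Let $\Pi=I-\mathbf 1\mathbf 1^T/N$. A matrix $Z$ is *centered* if $\Pi Z=Z$.

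## 2 Preliminaries

### 2.1 Graph Theory

Fix $0<a<b$ and put
$$\delta:=\frac{b-a}{b+a}.$$
An undirected graph with weights $w_{ij}=w_{ji}\ge0$ has the Laplacian $L$ defined by $L_{ij}=-w_{ij}$ for $i\neq j$ and $L\mathbf 1=0$. We call $L$ *admissible* if its eigenvalues on $\mathbf 1^\perp$ lie in $[a,b]$. This is the class of graphs in [1].

For $0<\eta<(b-a)/2$, we say that $L$ has *margin* $\eta$ if these eigenvalues lie in $[a+\eta,b-\eta]$ and $w_{ij}\ge\eta/N$ for all $i\ne j$. A margin allows an approximate measurement to be made exact.

**Lemma 1.** *Let $L^\circ$ have margin $\eta$, and put $\theta:=\eta/(8p^2)$. Let $Z,Y\in\mathbb R^{N\times p}$ be centered, with $\operatorname{rank}Z=p$ and $Z^TY$ symmetric. If*
$$\|(Y-L^\circ Z)v\|_\infty\le\theta\|Zv\|_1\qquad\forall v\in\mathbb R^p,$$
*then $Y=LZ$ for some admissible $L$.*

*Proof.* Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Multiplying $Z$ and $Y$ on the right by an invertible matrix, we may assume that the columns of $Z$ form such a basis of their span for $\|\cdot\|_1$.

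Extend the coordinate functionals by the Hahn–Banach theorem and center their coefficient vectors. This gives a centered $U\in\mathbb R^{N\times p}$ with $U^TZ=I$ and $|U_{il}|\le2/N$.

Let $\Delta=Y-L^\circ Z$. It is centered and its entries are bounded by $\theta$. The matrix $Z^T\Delta$ is symmetric and its entries are bounded by $N\theta$. Therefore
$$\Xi:=\Delta U^T+U\Delta^T-U(Z^T\Delta)U^T$$
is symmetric, $\Xi\mathbf 1=0$, $\Xi Z=\Delta$, and $|\Xi_{ij}|\le(4p+4p^2)\theta/N\le\eta/N$. In particular $\bar\sigma(\Xi)\le\eta$, so $L=L^\circ+\Xi$ is admissible. ∎

### 2.2 A Modified Riccati Recursion

Let $A\in\mathbb R^{n\times n}$, and let $C\in\mathbb R^{p\times n}$ have rank $p\geq1$. A *schedule* is a sequence $0=t_0<t_1<\cdots$ tending to infinity. Put $h_k=t_{k+1}-t_k$ and $F_k=e^{Ah_k}$. We speak of an $\mathcal H$-schedule if all $h_k$ belong to $\mathcal H$.

For $P\succeq0$, let $\Pi_P$ be the orthogonal projection onto the range of $P^{1/2}C^T$. Define
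$$\mathcal R(P):=P^{1/2}\big(I-(1-\delta^2)\Pi_P\big)P^{1/2},\qquad P_{k+1}=F_k\mathcal R(P_k)F_k^T.\tag{1}$$
For $P\succ0$ we have $\mathcal R(P)=P-(1-\delta^2)PC^T(CPC^T)^{-1}CP$. In general,
$$x^T\mathcal R(P)x=\delta^2x^TPx+(1-\delta^2)\min_v\,(x-C^Tv)^TP(x-C^Tv).\tag{2}$$
Thus $\mathcal R$ is monotone and positively homogeneous, and $\delta^2P\preceq\mathcal R(P)\preceq P$.

Let $\det^+$ denote the product of the nonzero eigenvalues, and let $\operatorname{vol}(F|V)$ be the factor by which $F$ multiplies volumes in a subspace $V$. If $P$ has range $V$, then $\Pi_P$ projects onto a subspace of $V$ of dimension $\dim CV$. Hence, for invertible $F$,
$${\det}^+\big(F\mathcal R(P)F^T\big)=\operatorname{vol}(F|V)^2\,\delta^{2\dim CV}\,{\det}^+P.\tag{3}$$
This leads to the quantity
$$\Phi_k(V):=\log\operatorname{vol}(e^{At_k}|V)-\log\frac{b+a}{b-a}\sum_{j=0}^{k-1}\dim\big(Ce^{At_j}V\big).$$

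**Lemma 2.** *Let $P_0=I$.*

*(a) For every schedule and every subspace $V\neq0$, we have $\bar\sigma(P_k)\ge\exp(2\Phi_k(V)/\dim V)$.*

*(b) Let $\mathcal H\subset(0,\infty)$ be compact. Suppose that $P_k$ does not tend to zero exponentially, uniformly over $\mathcal H$-schedules. Then there are an $\mathcal H$-schedule and a subspace $V\ne0$ such that $\limsup_k\Phi_k(V)/k\ge0$ and $V$ is a limit point of $e^{At_k}V$.*

*Proof.* (a) Start (1) from the orthogonal projection onto $V$. This solution stays below $P_k$ by monotonicity, and its $\det^+$ equals $e^{2\Phi_k(V)}$ by (3).

(b) Suppose that for some $k$ all $\mathcal H$-schedules give $P_k\preceq I/2$. Then monotonicity and homogeneity give uniform exponential decay. So for every $k$, some schedule has $\operatorname{tr}P_k>1/2$.

Let $\mathcal X$ be the set of sequences $(h_j,S_j,\omega_j)_{j\ge0}$ with $h_j\in\mathcal H$, $S_j\succeq0$, $\operatorname{tr}S_j=1$ and
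$$\delta^2F_jS_jF_j^T\preceq\omega_jS_{j+1}\preceq F_j\mathcal R(S_j)F_j^T.\tag{4}$$
Taking traces confines $\omega_j$ to a compact subset of $(0,\infty)$. Condition (4) is closed by (2). Thus $\mathcal X$ is compact and invariant under the shift.

Normalizing the solutions of (1) gives, for every $k$, a point of $\mathcal X$ with $\sum_{j<k}\log\omega_j\ge-\log(2n)$. Take the uniform measure on its first $k$ shifts. A weak limit point of these measures is an invariant probability measure with $\int\log\omega_0\ge0$. By Birkhoff's ergodic theorem and Poincaré's recurrence theorem, there is a recurrent point with $\lim_k\frac1k\sum_{j<k}\log\omega_j\ge0$.

Let $V$ be the range of $S_0$ at this point. By (4), $S_k$ has range $e^{At_k}V$. By (3) and (4),
$$\dim V\sum_{j<k}\log\omega_j+\log{\det}^+S_k\le\log{\det}^+S_0+2\Phi_k(V).$$
Along a subsequence $S_k\to S_0$. The rank is constant, so along it $\det^+S_k\to\det^+S_0$ and $e^{At_k}V\to V$. Dividing by $k$ completes the proof. ∎

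### 2.3 A Rounding Lemma

Let $\mathbb B\subset\mathbb R^D$ be the closed ball about the origin of radius $\Lambda=\sqrt{D+2}$. Its uniform distribution has covariance $I$.

Each of $N$ agents will receive a *label* $\xi_i\in\mathbb B$, whose coordinates are fixed gradually from left to right. The coordinates already fixed form its *prefix*. The points of $\mathbb B$ with this prefix form its *slice*, which is a ball or a point. Let $\mathbb E_i$ denote the uniform average over the slice.

A *statistic* is a family of bounded Borel functions $\varphi_i:\mathbb B\to\mathbb R$, and its current *value* is $\sum_i\mathbb E_i\varphi_i$. It is *affine* if every $\varphi_i$ is affine.

**Lemma 3.** *Given at most $d$ statistics, the prefixes can be extended to any prescribed lengths so that every affine statistic keeps its value, and every statistic with $|\varphi_i|\le1$ changes its value by at most $2d$.*

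*Proof.* The possible extensions $g$ for agent $i$ form a convex set. Let $\psi_i(g)\in\mathbb R^d$ list the contributions of that agent after the extension $g$. Its current contribution is an average of $\psi_i$, so it lies in the convex hull of the range of $\psi_i$.

We use the Shapley–Folkman lemma [13]. It states that a point of $\sum_i\operatorname{conv}\mathcal S_i\subset\mathbb R^d$ is a sum of points of the sets $\operatorname{conv}\mathcal S_i$, all but at most $d$ of which lie in $\mathcal S_i$. Thus the current vector of values is a sum of terms $\psi_i(g_i)$, except for at most $d$ terms that are convex combinations $\sum_l\pi_l\psi_i(g^l)$.

Give each exceptional agent the extension $\sum_l\pi_lg^l$, and each other agent the extension $g_i$. The components of $\psi_i$ that come from affine statistics are affine in $g$, so these values are unchanged. A statistic bounded by one changes by at most $2$ per exceptional agent. ∎

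## 3 Problem Formulation

Consider $N$ agents with dynamics and measurements
$$\dot x_i=Ax_i+Bu_i,\qquad y_i(k)=\sum_jw_{ij}(k)\,C\big(x_i(t_k)-x_j(t_k)\big).\tag{5}$$
Stacking the agents as rows gives $Y_k=L_kX_kC^T$, where every $L_k$ is admissible. The disagreement is measured by
$$\Sigma_k:=\tfrac1NX_k^T\Pi X_k,$$
the empirical covariance of the states at $t_k$.

**Definition 1.** A *protocol* is any sequence of maps that assign to $(Y_0,\dots,Y_k)$ integrable inputs $u_1,\dots,u_N$ on $[t_k,t_{k+1})$. The maps may depend on $A,B,C,a,b,N$ and the whole schedule. No regularity of the maps is assumed.

**Definition 2.** A family of protocols, one for each $N$, achieves *scalable consensus on $\mathcal H$* if there are $c_1,c_2>0$ such that
$$\operatorname{tr}\Sigma_k\le c_1e^{-c_2t_k}\operatorname{tr}\Sigma_0$$
for all $N$ and $k$, all $\mathcal H$-schedules, all admissible graph sequences and all initial states.

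We first construct a linear protocol. Let $(A,B)$ be controllable, let $h_k\ge\underline h>0$, and let $P_0\succ0$. Put
$$\mathcal W=\int_0^{\underline h}e^{-As}BB^Te^{-A^Ts}ds,\qquad K_k=\frac2{a+b}P_kC^T(CP_kC^T)^{-1},$$
and apply
$$u_i(t_k+s)=\begin{cases}-B^Te^{-A^Ts}\mathcal W^{-1}K_ky_i(k),&0\le s<\underline h,\\0,&\underline h\le s<h_k.\end{cases}\tag{6}$$
Each agent uses only its own measurement and the past sampling times. Integration gives
$$x_i(t_{k+1})=F_k\big(x_i(t_k)-K_ky_i(k)\big).\tag{7}$$

Let $S_k(\lambda)=F_k(I-\lambda K_kC)$. For $\lambda\in[a,b]$,
$$P_k^{-1/2}(I-\lambda K_kC)P_k^{1/2}=I-\frac{2\lambda}{a+b}\Pi_{P_k},\qquad\Big|1-\frac{2\lambda}{a+b}\Big|\le\delta.$$
Hence $S_k(\lambda)P_kS_k(\lambda)^T\preceq P_{k+1}$, that is, $\bar\sigma(P_{k+1}^{-1/2}S_k(\lambda)P_k^{1/2})\le1$. Diagonalizing $L_k$ orthogonally on $\mathbf 1^\perp$, as in [1], proves the following.

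**Theorem 1.** *Let $(A,B)$ be controllable, $h_k\ge\underline h>0$ and $P_0\succ0$. Under (6), $\operatorname{tr}(P_k^{-1}\Sigma_k)$ is nonincreasing for every $N$ and every admissible graph sequence. For $P_0=I$, it follows that $\operatorname{tr}\Sigma_k\le\bar\sigma(P_k)\operatorname{tr}\Sigma_0$.*

Suppose also that the sampling intervals are bounded. The vectors $K_ky_i(k)$ sum to zero, so (7) bounds their mean square by a constant times $\operatorname{tr}\Sigma_k+\operatorname{tr}\Sigma_{k+1}$. The same kind of bound therefore holds for the disagreement between the samples.

## 4 Main Results

### 4.1 A Lower Bound for Every Protocol

Fix $0<\eta<(b-a)/2$ and put
$$a'=a+\eta,\qquad b'=b-\eta,\qquad\delta'=\frac{b'-a'}{b'+a'},\qquad\theta=\frac{\eta}{8p^2}.$$
Let $P'_k$ solve (1) with $\delta'$ in place of $\delta$, and let $Q_k=(CP_k'C^T)^{1/2}$. The corresponding map satisfies $\mathcal R'\succeq(\delta'/\delta)^2\mathcal R$. So if $P_0'=P_0$, then
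$$P_k'\succeq(\delta'/\delta)^{2k}P_k.\tag{8}$$

In the next lemma the protocol is fed with matrices $Y_k$ of our choice. Lemma 1 will then show that they are true measurements.

**Lemma 4.** *Let $\ell\ge1$, $0<\varepsilon\le1/2$, $D=\ell p+n$ and $\Lambda=\sqrt{D+2}$. There is $N_0$, depending only on $n,p,\ell,a,b,\eta,\varepsilon$, with the following property. Take any $N\ge N_0$, any protocol, any schedule, any $P_0'\succ0$ and any points $x_i^\circ\in\mathbb R^n$. Then there are initial states and centered matrices $Y_0,\dots,Y_{\ell-1}$ such that, when the protocol is fed with these matrices:*

*(a) the vectors $e_i=x_i(0)-x_i^\circ$ satisfy $|(P_0')^{-1/2}e_i|\le\Lambda$ and $\frac1N\sum_ie_ie_i^T\preceq(1+\varepsilon)P'_0$;*

*(b) $\Sigma_k\succeq(1-\varepsilon)P_k'$ for $0\le k\le\ell$;*

*(c) for $k<\ell$ and $Z_k:=\Pi X_kC^T$, the matrix $Z_k^TY_k$ is symmetric, and there is a Laplacian $L_k^\circ$ with margin $\eta$ such that, for all $v\in\mathbb R^p$,*
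$$|Q_kv|\le2\Lambda\|Z_kv\|_1,\qquad\|(Y_k-L_k^\circ Z_k)v\|_\infty\le\tfrac\theta4\|Z_kv\|_1.\tag{9}$$

*Proof.* **Step 1: labels.** Write $\xi=(g_0,\dots,g_\ell)\in\mathbb B$, with $g_k\in\mathbb R^p$ for $k<\ell$ and $g_\ell\in\mathbb R^n$. Let $\xi^{\ge k}=(g_k,\dots,g_\ell)$ and
$$c=\sqrt{1-\delta'^2}=\frac{2\sqrt{a'b'}}{a'+b'}.$$
Define $E_k\in\mathbb R^{n\times D}$ backwards by
$$E_\ell\xi=(P'_\ell)^{1/2}g_\ell,\qquad E_k\xi=cP_k'C^TQ_k^{-1}g_k+F_k^{-1}E_{k+1}\xi.$$
Then $E_k\xi$ depends only on $\xi^{\geq k}$, and $E_kE_k^T=P_k'$ by (1).

The initial states will be $x_i(0)=x_i^\circ+E_0\xi_i$. By induction,
$$x_i(t_k)=\hat x_i(k)+E_k\xi_i,\tag{10}$$
where $\hat x_i(k)$ depends only on the blocks $g_0,\dots,g_{k-1}$ of $\xi_i$ and on the inputs before $t_k$.

For $k<\ell$, put $f_k=(\delta'Q_k)^{-1}CF_k^{-1}E_{k+1}\xi$. Since $C\mathcal R'(P_k')C^T=\delta'^2Q_k^2$, this is a linear function of $\xi^{\ge k+1}$ whose matrix has orthonormal rows. Define the linear functions
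$$s_k=\frac{\sqrt{a'b'}\,g_k+b'f_k}{a'+b'},\qquad r_k=\frac{\sqrt{a'b'}\,g_k-a'f_k}{a'+b'}.$$
They satisfy
$$CE_k\xi=Q_k(cg_k+\delta'f_k)=Q_k(s_k+r_k),\qquad a's_k+b'r_k=\sqrt{a'b'}\,g_k.\tag{11}$$
Thus a graph that multiplies $s_k$ by $a'$ and $r_k$ by $b'$ shows $g_k$ and hides the later blocks.

The row spaces of $s_k$ and $r_k$ are orthogonal. The reflection that reverses the second row space preserves $\mathbb B$, $g_0,\dots,g_{k-1}$ and $s_k$, and it changes the sign of $r_k$.

**Step 2: constants.** Choose, in this order,
$$\tau=\frac{\theta}{112\,bp\Lambda^2},\qquad R=\frac{2\ell p\Lambda^2}{\varepsilon},\qquad M=\Big\lceil\frac{2(R+\Lambda)}{\tau}+2\Big\rceil^p,$$
$$d=D^2+(\ell+1)\big((n+p+1)D+(p+1)M\big),\qquad\beta=2d(2\ell+1),$$
$$q'=\beta+p\beta\Lambda/\tau,\qquad q=3^p(2\Lambda/\tau)^Dq'.$$
None of these depends on $N$.

We will register at most $d$ statistics. We will apply Lemma 3 at most $2\ell+1$ times, always to all the statistics registered so far. After registration, an affine statistic therefore keeps its value, and a statistic bounded by one changes by at most $\beta$.

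**Step 3: the answers.** Initially all agents are *active* and have empty prefixes. Register the entries of $\xi\xi^T/\Lambda^2$.

At the start of round $k<\ell$, active agents have the prefix $g_0,\dots,g_{k-1}$, and the other agents have complete labels. The matrices $Y_0,\dots,Y_{k-1}$ have been given to the protocol. So every $m_i:=C\hat x_i(k)$ is known. Let $\bar m$ be their mean. The round has five parts.

*(i) Choose a scale.* Let $v^1,\dots,v^p$ be an Auerbach basis for the norm
$$\nu(v)=\frac1N\sum_i|v^T(m_i-\bar m)|+|Q_kv|,$$
and put $\|z\|_*=\max_l|z^Tv^l|$. Then
$$|v^Tz|\le p\,\nu(v)\|z\|_*,\qquad\|Q_kz\|_*\le|z|,\qquad\frac1N\sum_i\|m_i-\bar m\|_*\le p.\tag{12}$$
Partition $\mathbb R^p$ into half-open cubes of side $\tau$ in the coordinates $z^Tv^l$, called *cells*. Let $\zeta_i(\xi)=m_i+Q_ks_k(\xi)$. An active agent *touches* a cell if $\zeta_i$ maps a point of its slice into that cell.

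*(ii) Retire exceptional agents.* Retire the active agents with $\|m_i-\bar m\|_*>R$. There are at most $pN/R$ of them. Since $|s_k|\le\Lambda$ on $\mathbb B$, the remaining active agents touch at most $M$ cells.

As long as some touched cell is touched by fewer than $q$ active agents, retire those agents. This removes at most $qM$ more. Complete the labels of all newly retired agents by one application of Lemma 3. Let $\mathcal A_k$ be the set of agents that remain active.

*(iii) Form regions.* Call a cell *full* if $\sum_{i\in\mathcal A_k}\mathbb E_i1[\zeta_i\in\text{cell}]\ge q'$. Suppose that agent $i$ touches a cell at the point $\xi^*$, and shrink its slice towards $\xi^*$ by the factor $\tau/(2\Lambda)$. The resulting set has relative measure at least $(\tau/(2\Lambda))^D$. Its image under $\zeta_i$ lies in the $3^p$ cells equal or adjacent to the given one.

By the choice of $q$, every touched cell is therefore equal or adjacent to a full cell. Attach each touched cell that is not full to one adjacent full cell. This partitions the touched cells into at most $M$ *regions*. Each contains a full cell and has $\|\cdot\|_*$-diameter at most $3\tau$.

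*(iv) Fix the next block.* Register the following statistics, setting $\varphi_i=0$ for $i\notin\mathcal A_k$:

- for each region $\Omega$, the indicator $1[\zeta_i\in\Omega]$, whose value is at least $q'$;
- for each region $\Omega$, the entries of $1[\zeta_i\in\Omega]\,r_k/\Lambda$, whose values are zero by the reflection of Step 1;
- the entries of $\xi^{\ge k}$ and $\hat x_i(k)(\xi^{\ge k})^T$, which are affine and have value zero.

Use Lemma 3 to fix the block $g_k=g_{k,i}$ of each $i\in\mathcal A_k$. Then register the entries of $g_{k,i}(\xi^{\ge k+1})^T$ on $\mathcal A_k$. The $g_{k,i}$ are now constants, so these statistics are affine and have value zero.

*(v) Answer.* Give the protocol $Y_k=\Pi\tilde Y_k$, where the rows of $\tilde Y_k$ are
$$\tilde y_i=\begin{cases}a'm_i+\sqrt{a'b'}\,Q_kg_{k,i},&i\in\mathcal A_k,\\a'Cx_i(t_k),&i\notin\mathcal A_k.\end{cases}$$
All these quantities are already fixed.

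After the last round put $\mathcal A_\ell=\mathcal A_{\ell-1}$. Register the entries of $\xi^{\ge\ell}$ and $\hat x_i(\ell)(\xi^{\ge\ell})^T$ on $\mathcal A_\ell$, and complete all labels by Lemma 3.

**Step 4: second moments.** The affine statistics give the exact identities
$$\sum_{i\in\mathcal A_k}\xi_i^{\ge k}=0,\qquad\sum_{i\in\mathcal A_k}\hat x_i(k)(\xi_i^{\ge k})^T=0,\qquad\sum_{i\in\mathcal A_k}g_{k,i}(\xi_i^{\ge k+1})^T=0,\tag{13}$$
the last one for $k<\ell$.

The matrix $\frac1N\sum_i\xi_i\xi_i^T$ differs from $I$ by at most $D\Lambda^2\beta/N$ in norm. The retired agents contribute at most $\Lambda^2\ell(p/R+qM/N)=\varepsilon/2+\Lambda^2\ell qM/N$ to it. Choose $N_0\geq2\Lambda^2(D\beta+\ell qM)/\varepsilon$. Then
$$\frac1N\sum_i\xi_i\xi_i^T\preceq(1+\varepsilon)I,\qquad\Gamma_k:=\frac1N\sum_{i\in\mathcal A_k}\xi_i\xi_i^T\succeq(1-\varepsilon)I.$$
Together with $E_0E_0^T=P_0'$, this proves (a).

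Let $\bar x$ be the mean state at $t_k$. In the sum defining $\Sigma_k$, keep only the agents in $\mathcal A_k$ and insert (10). The cross terms vanish by (13). Hence $\Sigma_k\succeq E_k\Gamma_kE_k^T$, which proves (b). In the same way,
$$\frac1N\sum_{i\in\mathcal A_k}(x_i(t_k)-\bar x)(E_k\xi_i)^T=E_k\Gamma_kE_k^T\succeq\tfrac12P_k'.$$
Evaluate this quadratic form at $C^Tv$ and use $|v^TCE_k\xi_i|\le\Lambda|Q_kv|$. We get $\frac12|Q_kv|^2\le\Lambda|Q_kv|\,\|Z_kv\|_1$, which is the first inequality in (9). With (10), it also gives
$$\nu(v)\le\|Z_kv\|_1+(2\Lambda+1)|Q_kv|\le7\Lambda^2\|Z_kv\|_1.\tag{14}$$

**Step 5: the graphs.** Fix $k<\ell$. Let $G\in\mathbb R^{N\times p}$ have the rows $Q_kr_k(\xi_i)$ for $i\in\mathcal A_k$, and zero rows otherwise. It is centered by (13). By (11),
$$Y_k=a'Z_k+(b'-a')G.$$
Write $f_{k,i}=f_k(\xi_i)$. By (11) and (13),
$$Z_k^TG=\frac1{a'+b'}\,Q_k\sum_{i\in\mathcal A_k}\Big(c\sqrt{a'b'}\,g_{k,i}g_{k,i}^T-a'\delta'f_{k,i}f_{k,i}^T\Big)Q_k.$$
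So $Z_k^TY_k$ is symmetric.

Group the agents of $\mathcal A_k$ by the region that contains $\zeta_i(\xi_i)$, and let every other agent form its own group. Let $W$ be the matrix that averages over each group, and put
$$L_k^\circ=a'\Pi+(b'-a')(I-W).$$
This is the Laplacian of a complete graph with weights $a'/N$, to which disjoint cliques have been added. Its eigenvalues on $\mathbf 1^\perp$ belong to $\{a',b'\}$, so it has margin $\eta$. Moreover,
$$Y_k-L_k^\circ Z_k=(b'-a')\big(G-(I-W)Z_k\big).$$

The rows outside $\mathcal A_k$ vanish. For $i\in\mathcal A_k$ we have $Cx_i(t_k)=\zeta_i(\xi_i)+Q_kr_k(\xi_i)$. The first term is within $3\tau$ of its group mean in $\|\cdot\|_*$. The group has at least $q'-\beta$ members, and the sum of $r_k(\xi_i)$ over it has length at most $p\beta\Lambda$. So the group mean of $r_k$ has length at most $\tau$.

Every row of $G-(I-W)Z_k$ thus has $\|\cdot\|_*$-norm at most $4\tau$. By (12) and (14),
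$$\|(Y_k-L_k^\circ Z_k)v\|_\infty\le4\tau bp\,\nu(v)\le28\tau bp\Lambda^2\|Z_kv\|_1=\tfrac\theta4\|Z_kv\|_1.\qquad∎$$

**Theorem 2.** *For every $\ell\ge1$ and $\varepsilon\in(0,1)$ there is $N_0=N_0(n,p,\ell,a,b,\varepsilon)$ with the following property. For every $N\ge N_0$, every schedule, every $P_0\succ0$ and every protocol, there are initial states and admissible graphs such that*
$$\Sigma_0\preceq P_0,\qquad\Sigma_k\succeq(1-\varepsilon)P_k\quad(0\le k\le\ell).$$

*Proof.* Choose $\eta$ and $\varepsilon'\le1/2$ so small that
$$\frac{1-\varepsilon'}{1+\varepsilon'}\Big(\frac{\delta'}{\delta}\Big)^{2\ell}\ge1-\varepsilon.$$
Apply Lemma 4 with $\varepsilon'$, $x_i^\circ=0$ and $P_0'=P_0/(1+\varepsilon')$. By (9), $Z_k$ has rank $p$, and Lemma 1 gives admissible $L_k$ with $Y_k=L_kX_kC^T$.

Run the closed loop with these initial states and graphs. By induction on $k$, its measurements are exactly the $Y_k$, and its states are those of Lemma 4. The bounds follow from (a), (b) and (8). ∎

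On this trajectory, $\operatorname{tr}(P_k^{-1}\Sigma_k)\ge(1-\varepsilon)\operatorname{tr}(P_0^{-1}\Sigma_0)$. So, as $N\to\infty$, no protocol improves the factor one in Theorem 1 at any sampling instant.

### 4.2 Necessary and Sufficient Conditions

**Theorem 3.** *Let $(A,B)$ be controllable, and let $\mathcal H\subset(0,\infty)$ be compact and nonempty. The following are equivalent.*

*(a) Some family of protocols achieves scalable consensus on $\mathcal H$.*

*(b) The linear protocol (6), with $P_0=I$ and $\underline h=\min\mathcal H$, achieves scalable consensus on $\mathcal H$.*

*(c) $\limsup_k\Phi_k(V)/k<0$ for every $\mathcal H$-schedule and every subspace $V\neq0$.*

*Proof.* Clearly (b) implies (a). Assume (a), and fix a schedule and an index $k$. Theorem 2 with $P_0=I$ and $\varepsilon=1/2$ gives $\operatorname{tr}P_k\le2nc_1e^{-c_2t_k}$. Lemma 2(a) then gives (c). Finally, (c) and Lemma 2(b) show that $P_k$ decays exponentially and uniformly, so Theorem 1 gives (b). ∎

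In two important cases the condition is explicit, and the sampling intervals may be arbitrarily short, as in [1].

**Corollary 1.** *Let $(A,B)$ be controllable and $\mathcal H=(0,\bar h]$.*

*(a) Let $C=I$, and let $\alpha$ be the largest real part of an eigenvalue of $A$. Scalable consensus is achievable if and only if*
$$\alpha\bar h<\log\frac{b+a}{b-a}.$$

*(b) Let $A$ have only real eigenvalues. Scalable consensus is achievable if and only if every $A$-invariant subspace $V\neq0$ satisfies*
$$\bar h\operatorname{tr}(A|V)<\dim(CV)\log\frac{b+a}{b-a}.$$

*In both cases a distributed linear protocol suffices.*

*Proof.* For an invariant subspace $V$,
$$\Phi_k(V)=t_k\operatorname{tr}(A|V)-k\dim(CV)\log(1/\delta).\tag{15}$$
Necessity follows from Theorem 3 for the set $\{\bar h\}$. In (a), take the spectral subspace of the eigenvalues with real part $\alpha$.

For sufficiency, choose $\underline h>0$ so that the inequalities still hold with $\bar h+\underline h$. This is possible because $\operatorname{tr}(A|V)$ takes finitely many values. Let the agents ignore every sample that arrives less than $\underline h$ after the last sample used. The samples used form a $[\underline h,\bar h+\underline h]$-schedule. By Theorem 1 and the remark after it, it remains to exclude the subspace $V$ of Lemma 2(b).

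In (a), every $V\ne0$ satisfies
$$\limsup_k\frac{\Phi_k(V)}{k}\le\dim V\,\big(\max\{\alpha,0\}(\bar h+\underline h)-\log(1/\delta)\big)<0.$$

In (b), the Plücker coordinates of $e^{At}V$ are linear combinations of functions $t^je^{\mu t}$ with real $\mu$. Hence $e^{At}V$ converges as $t\to\infty$, and its limit is $A$-invariant. Since $V$ is a limit point, $V$ itself is invariant. The number $h\operatorname{tr}(A|V)-\dim(CV)\log(1/\delta)$ is negative for all $h\in[\underline h,\bar h+\underline h]$. So (15) gives $\limsup_k\Phi_k(V)/k<0$. ∎

### 4.3 A Single Network with Scalar Outputs

In Theorem 2 the network size depends on the horizon. This leaves room for a protocol that learns the state slowly and succeeds in each fixed network. For scalar outputs we can rule this out.

**Theorem 4.** *Let $p=1$ and $\varepsilon\in(0,1)$. There are $N_0$ and $c_0$, depending only on $n,a,b,\varepsilon$, with the following property. For every $N\ge N_0$, every schedule and every protocol, there are initial states with $|x_i(0)|\le c_0$ and admissible graphs such that, with $P_0=I$,*
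$$\Sigma_k\succeq\tfrac14(1-\varepsilon)^kP_k\qquad\forall k\ge0.$$
*In particular, let $H$ be the sum of the positive real parts of the eigenvalues of $A$, counted with multiplicity. If a schedule satisfies*
$$\limsup_k\frac{Ht_k}{k}>\log\frac{b+a}{b-a},$$
*then for every sufficiently large $N$, every protocol has a trajectory with unbounded disagreement.*

*Proof.* Let $\Lambda^2=\ell+n+2$, $\rho=\theta/(16b\Lambda)$ and $\gamma=\rho/(2\Lambda)$. Then $\rho<1/5$, and $\gamma^{1/\ell}\to1$ as $\ell\to\infty$. Choose first $\eta$ and then $\ell$ so that
$$(\delta'/\delta)^2\gamma^{2/\ell}\ge1-\varepsilon.$$
Let $P_0'=I$ and $|x|_k=|(P_k')^{-1/2}x|$. Since $P'_{k+1}\preceq F_kP_k'F_k^T$,
$$|x|_k\le|F_kx|_{k+1}.\tag{16}$$

Apply Lemma 4, with its $\varepsilon$ equal to $1/2$, successively to the epochs $j\ell\le k\le(j+1)\ell$. In epoch $j$, use the protocol continued after all earlier answers, and use $\gamma^{2j}P'_{j\ell}$ as the initial matrix. The points $x_i^\circ$ are the final states of epoch $j-1$, or zero if $j=0$. Denote the resulting states by $x_i^j(k)$. This defines all answers $Y_k$, and hence the inputs on $[0,\infty)$.

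Keep these inputs fixed. Let $\mathcal K_j$ be the set of initial states whose trajectory satisfies
$$|x_i(t_k)-x_i^j(k)|_k\le\rho\gamma^j\qquad\forall i\tag{17}$$
at $k=(j+1)\ell$. This set is compact and nonempty. By (16), its elements satisfy (17) throughout epoch $j$. Lemma 4(a) and the inequality $(\rho+\Lambda)\gamma^{j+1}\le\rho\gamma^j$ then give $\mathcal K_{j+1}\subset\mathcal K_j$. Choose the initial state in $\bigcap_j\mathcal K_j$. It satisfies $|x_i(0)|\le2\Lambda=:c_0$.

We check that this trajectory can produce the answers. Let $j\ell\le k<(j+1)\ell$, and let $Z$ and $L^\circ$ be given by Lemma 4(c) in epoch $j$. The true centered output is $\tilde Z=Z+\Pi e$, where $e_i=C(x_i(t_k)-x_i^j(k))$. By (17) and (9),
$$\|e\|_\infty\le2\Lambda\rho\|Z\|_1=\frac{\theta}{8b}\|Z\|_1.$$
So $\|\tilde Z\|_1\ge\frac12\|Z\|_1>0$. The absolute row sums of $L^\circ$ are at most $2b$, and therefore
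$$\|Y_k-L^\circ\tilde Z\|_\infty\le\tfrac\theta4\|Z\|_1+2b\|e\|_\infty\le\theta\|\tilde Z\|_1.$$
For $p=1$ the symmetry condition in Lemma 1 is automatic. Hence $Y_k=L_k\tilde Z$ for an admissible $L_k$, and we have a closed-loop trajectory.

By Lemma 4(b), (17) and the triangle inequality for standard deviations,
$$\Sigma_k\succeq(2^{-1/2}-\rho)^2\gamma^{2j}P_k'\succeq\tfrac14\gamma^{2k/\ell}P_k'.$$
With (8), this proves the first claim.

For the second claim, let $V$ be the spectral subspace of the eigenvalues with positive real part. Then $\Phi_k(V)\ge Ht_k-k\log(1/\delta)$. By Lemma 2(a), $\bar\sigma(P_k)$ grows exponentially along a subsequence, and it suffices to take $\varepsilon$ small. ∎

## 5 Numerical Examples

**Example 1.** Take $[a,b]=[0.3,6]$, as in the first example of [1]. Then $\log\frac{b+a}{b-a}\approx0.1001$. Corollary 1 gives the following thresholds on $\bar h$ for scalable consensus by any protocol.

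| Agent | State measured | Only $q$ measured |
|---|---|---|
| $\ddot q=u$ | $\infty$ | $\infty$ |
| $\ddot q=q+u$ | $0.1001$ | $0.1001$ |
| $\ddot q=3\dot q-2q+u$ | $0.0500$ | $0.0334$ |

For the second agent with state measurements, the static zero-order hold law of [1] already reaches the threshold. The variable $z=q+\dot q$ obeys $\dot z=z+u$, and $\dot q=-q+z$ is stable. Feed back the relative values of $z$ with the gain $2/((a+b)(1-e^{-\bar h}))$. In a step of length $h$, the mode $\lambda$ is multiplied by
$$1-s+se^{\bar h}\Big(1-\frac{2\lambda}{a+b}\Big),\qquad s=\frac{e^h-1}{e^{\bar h}-1}.$$
Its modulus is at most $1-s(1-\delta e^{\bar h})$, which gives exponential decay when $\delta e^{\bar h}<1$.

**Example 2.** Theorem 4 needs a large network. Let $N=2$ and $\dot x_i=\alpha x_i+u_i$, with period $h$ and a known bound on the initial states. Each measurement reveals the sign of $x_1-x_2$. A protocol can keep an interval containing this difference and steer its midpoint to zero at each sample. The length of the interval is multiplied by $e^{\alpha h}/2$ per step. So consensus holds for $e^{\alpha h}<2$, which goes beyond the limit when $b>3a$.

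**Example 3.** Theorem 4 fails for two outputs. Let $A=\alpha I_2$ and $B=C=I_2$, with any $\alpha$, any period and any $N$. The centered state is $Z_k=e^{\alpha t_k}(Z_0+U_k)$, where a centralized protocol can choose the centered matrix $U_k$ freely for $k\geq1$.

Let $J$ be the rotation by $\pi/2$. Since $Y_k^TZ_k$ is symmetric, every sample gives an exact linear equation for $Z_0$:
$$\operatorname{tr}\big(Y_k^T(Z_0+U_k)J\big)=0.$$
Suppose that the homogeneous parts of the earlier equations have a centered solution $O$ with Frobenius norm $\|O\|_F=1$. Choose $U_k=kOJ$. Then
$$\operatorname{tr}(Y_k^TOJ)\ge e^{\alpha t_k}\big(ka-b\|Z_0\|_F\big),$$
which is positive for large $k$. From then on, each sample lowers the dimension of the solution space. After finitely many samples $Z_0$ is known, and $U_k=-Z_0$ gives exact consensus. Hence scalable consensus cannot be replaced in Theorem 3 by convergence for each $N$ separately.

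## 6 Conclusion

An unknown changing graph limits what summed relative measurements can reveal, even when they are free of noise. In large networks, the finite-horizon limit for every deterministic protocol is a modified Riccati recursion. For controllable agents, this gives an exact condition for scalable consensus under nonuniform sampling, and a distributed linear protocol works whenever the condition holds. For scalar outputs, the limit also holds for all time in one large network, up to an arbitrarily small loss in the rate.

Two questions remain open. The lower bounds apply to zero-order hold inputs, but the matching protocol varies its input between samples, so the exact limit under a zero-order hold is not determined in general. Also, the construction uses dense weighted graphs and a very large $N_0$. We do not know how quickly the advantage of nonlinear protocols in Example 2 disappears as the network grows.
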